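\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\pE}{\mathit{pE}}

\begin{document}

\title{Information Distance in Multiples\\ and the P versus NP Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If every element of a list generates the list with $k$ extra bits,
then a single program of about $k$ bits serves all the elements.
We show that a polynomial-time version of this maximal overlap theorem
is equivalent to $\PP=\NP$. Our lists have $2^n$ entries of $n$ bits,
are unsorted, and may repeat elements. A program receives one element
and an index, and must print the indexed element in polynomial time.
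If $\PP=\NP$, then $k+\log m+O(\log(k+\log m+2))$ bits suffice for lists with
$m$ distinct elements. Conversely, if $\lambda k+o(\log n)$ bits suffice
for some fixed $m\ge3$ and $\lambda<2-1/(m-1)$, then $\PP=\NP$.
With public random bits and an $O(\log n)$ error term, the corresponding
statement is equivalent to $\NP=\RP$.
\end{abstract}

\section{Introduction}\label{sect.intro}

Compression-based methods in clustering and classification compare
objects by the amount of information needed to turn one into another
\cite{CV05}. For a {\em pair} of objects this is the information distance
\cite{BGLVZ98}. For a {\em multiple}, that is, a finite list, it is the
length of a shortest program that computes any requested element from any
given element \cite{Li08,Vi11}.

The theory rests on an exchange of quantifiers. If {\em for every element
there is} a short program that generates the list, then {\em there is} a
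program, hardly longer, that does so {\em for every element}. This is what
allows the distance to be estimated by compressing the list relative to each
element separately. The proof, however, turns fast programs into a very slow
one. Real decompressors are fast, so one wants to know whether the exchange
is valid within polynomial time. For lists that are accessed by index, we
show that this question is exactly the $\PP$ versus $\NP$ problem.

\subsection{Related Work}\label{sect.relwork}

Let $U$ be a universal machine and $X=(x_j)$ a list. Following \cite{Li08},
the information distance of $X$ is
\begin{equation}\label{eq.def}
E_{\max}(X)=\min\{|p| : U(x_i,p,j)=x_j \text{ for all } i,j\}.
\end{equation}
Put $k=\max_{x\in X}K(X|x)$, where $K$ is Kolmogorov complexity. The maximal
overlap theorem of \cite{Vi11}, which extends \cite{BGLVZ98} and refines
\cite{Li08}, gives
\begin{equation}\label{eq.overlap}
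E_{\max}(X)\le k+\log m+O(\log(k+\log m+2))
\end{equation}
for lists of $m$ elements, once $m$ is rounded up to a power of two in its
proof. The term $\log m$ is needed \cite{Vi17}. The proof colors the lists
greedily so that lists with a common element get different colors.
In \cite{Vi11} lists are sorted and may repeat elements. The argument does
not use the order, and it works unchanged when $m$ counts only the
{\em distinct} elements. Versions of a related theorem of Muchnik for
polynomial space and for Arthur--Merlin decoders are given in \cite{MRS11}.

Kolmogorov suggested that one might separate $\PP$ from $\NP$ by refuting the
time-bounded version of another basic law, the chain rule or symmetry of
information; see \cite{KK26}. That version holds if $\PP=\NP$ and fails if
one-way functions exist \cite{LW95}. An average-case form characterizes one-way
functions \cite{HILNO23}. Kabanets and Kolokolova \cite{KK26} show that a chain
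rule for many strings is equivalent to a circuit lower bound together with an
efficient approximation of conditional time-bounded complexity. As far as we
know, none of these statements has been shown equivalent to $\PP=\NP$.
The result closest in form to ours is due to Fortnow and Kummer \cite{FK96}:
conditional polynomial-time generating complexity is bounded by distinguishing
complexity if and only if unique satisfying assignments can be found in
polynomial time.

\subsection{Results}

We require $U$ in \eqref{eq.def} to run in time polynomial in the length $n$
of the element and of the index, and we impose the same kind of bound in
the definition of $k$.

If $\PP=\NP$, then \eqref{eq.overlap} holds in polynomial time, with an error
term that is still independent of $n$ (Theorem~\ref{theo.maxo}).
If $\PP\ne\NP$, then it fails in two ways (Theorem~\ref{theo.main}).
For every $m\ge3$ and $\lambda<2-1/(m-1)$, even $\lambda k+o(\log n)$ bits do
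not suffice. Moreover, already for $m=3$, no function of $k$ alone bounds the
length of the common program. With public random bits and an $O(\log n)$
error term we obtain an equivalence with $\NP=\RP$ (Theorem~\ref{theo.log}).
If satisfiability requires time $2^{s^{\Omega(1)}}$ on circuits of size $s$,
then the gap persists for $k=n^{\Omega(1)}$ and decoding time $2^{O(k)}$
(Corollary~\ref{cor.large}). For decoders that have this much time and public
random bits, the limiting factor $2$ is optimal (Theorem~\ref{theo.two}).

The lower bounds depend on the model. They use unsorted lists of exponential
length with few distinct elements, and they need $m$ to count distinct
elements. We claim no lower bound for sorted lists, for lists short enough to be
written out, or for lists with two distinct elements.

The main new step is Lemma~\ref{lem.exclude}. It extracts information about
the solution of a search problem from the mere {\em existence} of short common
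programs, without our being able to recognize such a program.
From there we use the pruning argument of \cite{AA96,BKS95,Og95} and the
polynomial encoding of Sivakumar \cite{Si99}, both developed for membership
comparable sets. The upper bound combines the coloring of \cite{Vi11}
with Sipser's hashing \cite{Si83} and Beck's idea \cite{Be91} of finishing a
random coloring on small leftover components.

\section{Preliminaries}\label{sect.prel}

{\bf The machine:} The machine $U$ has separate read-only tapes for an element
$x$, a program $p$, an index $j$, and random bits $\rho$. It is efficiently
universal: for every machine $V$ there is a string $v$ such that $U$ with
program $vp$ simulates $V$ with program $p$, with polynomial overhead.
The tape $\rho$ may be read only where we say so. Programs need not be
self-delimiting. Logarithms are binary. The size $|C|$ of a circuit is the length
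of its encoding, which is at least its number of inputs and outputs.
The facts from complexity theory that we use are collected in
Section~\ref{sect.app}.

{\bf Lists:} An {\em $n$-list} is a sequence $X=(x_j)_{j\in\{0,1\}^n}$ of strings
of length $n$. We write $x\in X$ if $x=x_j$ for some $j$, and $m(X)$ for the
number of distinct elements. A program $p$ {\em generates $X$ from $x$ in time
$t$} if $U(x,p,j)=x_j$ within $t$ steps for every $j$. Time is thus charged per
index, as for the complexity measure $\mathrm{KT}$ of \cite{ABKMR06}.

{\bf Information distance:} Let $K^t(X|x)$ be the length of a shortest program
that generates $X$ from $x$ in time $t$, or $\infty$ if there is none. Define
\begin{align*}
K^t_{\max}(X)&=\max_{x\in X}K^t(X|x),\\
E^t_{\max}(X)&=\min\{|p| : p \text{ generates $X$ from every $x\in X$ in time $t$}\}.
\end{align*}
A program as in the second line is a {\em common program} for $X$.
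Clearly $K^t_{\max}(X)\le E^t_{\max}(X)$. If $K^t_{\max}(X)$ is finite, then it is
at most $t+1$, since $U$ cannot read further. Upper bounds in terms of
$K^t_{\max}(X)$ refer to lists for which it is finite.

Following \cite{GKLO22}, the version with public random bits,
$\pE^t_{\max}(X)$, is the least $L$ such that for at least $2/3$ of the strings
$\rho\in\{0,1\}^t$ there is a common program of length at most $L$ that runs in
time $t$ with access to $\rho$. Thus $\pE^t_{\max}(X)\le E^t_{\max}(X)$.
For a polynomial $\tau$ and an $n$-list, the superscript $\tau$ stands for
$\tau(n)$.

\section{Maximal Overlap}\label{sect.maxo}

The greedy coloring behind \eqref{eq.overlap} treats exponentially many lists one
after another. We replace it by a coloring that can be computed in the
polynomial hierarchy $\PH$, and whose number of colors depends only on the degree.

\begin{lemma}\label{lem.color}
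For every string $z$ let $\Gamma_z$ be a graph on a subset of $\{0,1\}^N$ with
degrees at most $2^b$, where $N,b\ge1$ can be computed from $z$ in unary in
polynomial time. Suppose that the vertex and edge relations are in $\PH$.
Then $\Gamma_z$ has a proper coloring with at most $32(b+1)2^b$ colors such that
the color of $v$ can be computed from $z$ and $v$ in polynomial time with
an oracle in $\PH$.
\end{lemma}

\begin{proof}
Put $D=2^b$, $q=16D$, and $s=N+1$. Let $h:\{0,1\}^N\to\{1,\ldots,q\}$ be a random
function whose values at any $2s$ points are uniform and independent.
We take $b+4$ bits of the value of a random polynomial of degree less than $2s$
over the field with $2^{\max\{N,b+4\}}$ elements, so $h$ has a description of
polynomial length. A vertex {\em clashes} under $h$ if one of its neighbors has
the same value.

Fix a set $S$ of $s$ vertices and suppose that all of them clash. For every
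$v\in S$ choose a neighbor $g(v)$ with the same value, and take a spanning
forest of the graph formed by the edges $\{v,g(v)\}$. The forest contains $S$ and
has no isolated vertex, so it has $i\ge s/2$ edges. It is specified by $i$ vertices
of $S$ and one neighbor of each. It has at most $2s$ vertices, so $h$ is constant
on each of its trees with probability $q^{-i}$. Therefore
\[
\Pr[\text{all vertices of $S$ clash}]
\le\sum_{i\ge s/2}\binom{s}{i}D^iq^{-i}\le2^s16^{-s/2}=2^{-s}.
\]

Take independent copies $h_1,\ldots,h_{2b+1}$ of $h$. Call a vertex {\em left over}
if it clashes under all of them. A connected set of $s$ vertices is traversed by a
walk of length $2(s-1)$, so there are at most $2^ND^{2s}$ such sets. The
probability that one of them is entirely left over is at most
\[
2^ND^{2s}2^{-(2b+1)s}=2^{N-s}=\tfrac12 .
\]
Hence there is a choice of $h_1,\ldots,h_{2b+1}$ for which every component of the
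subgraph induced by the leftover vertices has at most $N$ vertices. This property
is in $\PH$, so the oracle finds the lexicographically first such choice.

If $v$ is not left over, give it the color $(i,h_i(v))$, where $i$ is least such that
$v$ does not clash under $h_i$. Otherwise, list the leftover component of $v$ by
polynomially many oracle queries, and color that component greedily in
lexicographic order with the colors $(0,1),\ldots,(0,D+1)$. The coloring is proper
and uses at most $(2b+2)q=32(b+1)2^b$ colors.
\end{proof}

\begin{theorem}\label{theo.maxo}
Assume $\PP=\NP$. For every polynomial $\tau$ there is a polynomial $\sigma$ such
that every $n$-list $X$, with $k=K^\tau_{\max}(X)$ and $m=m(X)$, satisfies
\begin{equation}\label{eq.law}
E^\sigma_{\max}(X)\le k+\log m+O(\log(k+\log m+2)).
\end{equation}
The implied constant depends only on $\tau$ and $U$. Under the weaker assumption
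$\NP=\RP$ the same holds for $\pE^\sigma_{\max}(X)$.
\end{theorem}

\begin{proof}
Put $\mu=\lceil\log m\rceil$. Then $\mu\le n$ and $k\le\tau(n)+1$.
A {\em description} of an $n$-list $Y$ is a pair $(y,p)$ with $|y|=n$ and $|p|\le k$
such that $p$ generates $Y$ from $y$ in time $\tau(n)$. Descriptions are written
with $N=n+k+1$ bits, and we identify a list with its least description.

The vertices of our graph are the $n$-lists $Y$ with $K^\tau_{\max}(Y)\le k$ whose
set of elements is $\mu$-thin in the sense of Section~\ref{sect.app}.
The list $X$ is a vertex. Two different vertices are adjacent if they have a common
element. A vertex has at most $(\mu+1)2^{\mu+1}$ distinct elements. Each string
is an element of fewer than $2^{k+1}$ vertices, because each of them is generated
from that string by a program of length at most $k$. So the degrees are at most
$2^b$ with
\[
b=k+\mu+2+\lceil\log(\mu+1)\rceil .
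\]
The vertex and edge relations are defined by a fixed number of quantifiers over
strings of polynomial length. Lemma~\ref{lem.color} therefore applies, with
$z=(1^n,1^k,1^\mu)$.

The common program consists of a fixed decoder, self-delimiting codes of $k$ and
$\mu$, and the color of $X$. Its length is as in \eqref{eq.law}.
Given $x\in X$ and $j$, the decoder reads $n$ off $x$. With an oracle in $\PH$ it
finds a program $p$ such that $(x,p)$ describes a vertex that contains $x$ and has
the given color. It then outputs $U(x,p,j)$. Such a $p$ exists because
$K^\tau(X|x)\le k$. The vertices that contain $x$ are pairwise adjacent, so $X$ is the
only one with that color, and the output is $x_j$.

If $\PP=\NP$, then the oracle is computable in polynomial time. If $\NP=\RP$, then it is
computable in probabilistic polynomial time. In that case we reduce the error so that
the decoder fails on each input $(x,j)$ with probability at most $2^{-2n-2}$.
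For at least $3/4$ of the strings $\rho$ it is then correct on all inputs.
\end{proof}

\section{Hidden Elements}\label{sect.hidden}

Fix $m\ge3$ and put
\[
r=m-1,\qquad \alpha=2-1/r .
\]
Constants and polynomials below may depend on $m$.

Let $G$ be a circuit whose output is either a string or the symbol $\bot$. We say that
$G$ {\em hides} $w$ if $G(a)\in\{w,\bot\}$ for all inputs $a$, and $G(a)=w$ for at least
one $a$. In this section the strings output by $G$ have length $(r-1)k$.
We split such a string $w$ into blocks $w_2,\ldots,w_r$ of length $k$ and put $w_1=0^k$.

Let $n\ge c|G|$ for a suitable constant $c$. We encode triples
$\langle G,i,z\rangle$, with $0\le i\le r$ and $z\in\{0,1\}^k$, as strings of length $n$.
We read an index $j\in\{0,1\}^n$ as a pair $(i,a)$, with $0\le i\le r$ and $a$ an input
of $G$, in such a way that every pair occurs and $j=0^n$ has $i=0$.
If $G$ hides $w$, then for $d,e\in\{0,1\}^k$ we define the $n$-list $X_{d,e}$ by
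\[
x_{(i,a)}=\begin{cases}
\langle G,i,d\oplus w_i\rangle&\text{if $i\ge1$ and $G(a)=w$},\\
\langle G,0,e\rangle&\text{otherwise},
\end{cases}
\]
where $\oplus$ is bitwise addition modulo $2$. This list has $m$ distinct elements.

Every element generates $X_{d,e}$ with $k$ extra bits. The element
$\langle G,0,e\rangle$ is told $d$, and the others are told $e$. Given an index $(i,a)$,
the program evaluates $G(a)$. If the second case applies, it needs only $G$ and $e$.
If the first case applies, it has just learned $w$, and so it knows $d$ whichever element
it started from. Hence there are a polynomial $\tau_0$ and a constant $c_0$,
independent of $G$ and $k$, such that
\begin{equation}\label{eq.each}
K^{\tau_0}_{\max}(X_{d,e})\le k+c_0 .
\end{equation}

If $w$ could be computed quickly from $G$, then the $k$ bits $d\oplus e$ would serve all
the elements. The next lemma is a converse. Common programs appreciably shorter than
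$\alpha k$, however they work, confine $w$ to a small set that we can compute.

\begin{lemma}\label{lem.exclude}
Given $G,n,k,L,T$, one can compute in time polynomial in $n$, $T$, $2^k$, and $2^L$
a set $W\subseteq\{0,1\}^{(r-1)k}$ with the following properties.
\begin{enumerate}
\item The set $W$ contains at most a fraction $2^{L+2-\alpha k}$ of $\{0,1\}^{(r-1)k}$.
\item If $G$ hides $w$, and for at least half of the pairs $(d,e)$ the list $X_{d,e}$ has
a common program of length at most $L$ that runs in time $T$, then $w\in W$.
\end{enumerate}
The same holds if the programs have access to a string $\rho$ that is given to the algorithm.
\end{lemma}

\begin{proof}
Put $Q=2^k$. For $|p|\le L$, $e\in\{0,1\}^k$, and $1\le i\le r$, compute
\[
A_i(p,e)=\{z\in\{0,1\}^k : U(\langle G,i,z\rangle,p,0^n)=\langle G,0,e\rangle
\text{ within $T$ steps}\}.
\]
Only the index $0^n$ is used here. Say that $(p,e)$ {\em covers}
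$v\in\{0,1\}^{(r-1)k}$ if there is a $d$ with $d\oplus v_i\in A_i(p,e)$ for all
$1\le i\le r$. Let $W$ consist of the strings covered by at least $Q^2/2$ pairs $(p,e)$.
Exhaustive search finds $W$ in the stated time.

For the first property, note that the tuple $(d\oplus v_1,\ldots,d\oplus v_r)$ determines
$v$, since $v_1=0^k$. So the number of strings covered by $(p,e)$ is at most
\[
\min\Big\{Q^{r-1},\ \prod_{i=1}^r|A_i(p,e)|\Big\}
\le Q^{(r-1)^2/r}\Big(\prod_{i=1}^r|A_i(p,e)|\Big)^{1/r}
\le Q^{(r-1)^2/r}\,\frac1r\sum_{i=1}^r|A_i(p,e)| .
\]
The first inequality is $\min\{A,B\}\le A^{1-1/r}B^{1/r}$, and the second compares the
geometric and arithmetic means. For fixed $p$ and $i$ the sets $A_i(p,e)$ are disjoint,
so $\sum_e|A_i(p,e)|\le Q$. There are fewer than $2^{L+1}$ programs. Summing over
$(p,e)$ gives
\[
|W|\,Q^2/2\le2^{L+1}Q^{(r-1)^2/r+1},
\]
that is, $|W|/Q^{r-1}\le2^{L+2}Q^{-\alpha}$.

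For the second property, choose a common program $p_{d,e}$ for each of the at least $Q^2/2$
pairs that have one. Every $\langle G,i,d\oplus w_i\rangle$ with $1\le i\le r$ is an element
of $X_{d,e}$, and the element at index $0^n$ is $\langle G,0,e\rangle$.
Hence $(p_{d,e},e)$ covers $w$. The program $p_{d,e}$ also generates $X_{d,e}$ from
$\langle G,0,e\rangle$. Thus $(p_{d,e},e)$ determines $X_{d,e}$, which contains
$\langle G,1,d\rangle$ and so determines $d$. The pairs $(p_{d,e},e)$ are therefore
distinct, and $w\in W$.
\end{proof}

Recovering $d$ in the last step would require an input $a$ with $G(a)=w$.
The algorithm never has to do this. The existence of such an input is used only for counting.

\section{Overlap and Satisfiability}\label{sect.sat}

Call a string {\em extendable} for a circuit $C$ if it is a prefix of a satisfying
assignment. The following is the pruning argument of \cite{AA96,BKS95,Og95}.

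\begin{lemma}\label{lem.prune}
Let $R(s)\ge1$ be polynomially bounded and computable in time polynomial in $s$.
Suppose that a polynomial-time algorithm, given a sufficiently large circuit $C$ and
$R(|C|)$ distinct prefixes of equal length, selects one that is not the only
extendable prefix among them. Then $\PP=\NP$.
\end{lemma}

\begin{proof}
Put $R=R(|C|)$. We maintain at most $R$ prefixes of equal length, one of which is extendable
if $C$ is satisfiable. Start with the empty prefix. In each round replace every prefix by
its two one-bit extensions. While more than $R$ prefixes remain, run the algorithm on $R$ of
them and discard the selected one. If that prefix was extendable, then so is another, and
the invariant is preserved. When the prefixes are full assignments, evaluate $C$ on each.
\end{proof}

\begin{theorem}\label{theo.main}
Let $m\ge3$ and $1<\lambda<2-1/(m-1)$. The following statements are equivalent.
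\begin{enumerate}
\item[(a)] $\PP=\NP$.
\item[(b)] For every polynomial $\tau$ there is a polynomial $\sigma$ such that
\eqref{eq.law} holds for all $n$-lists, with any number of distinct elements.
\item[(c)] For every polynomial $\tau$ there are a polynomial $\sigma$ and a function
$\delta(n)=o(\log n)$ such that all $n$-lists with at most $m$ distinct elements satisfy
\[
E^\sigma_{\max}(X)\le\lambda K^\tau_{\max}(X)+\delta(n).
\]
\item[(d)] For every polynomial $\tau$ there are a polynomial $\sigma$ and a function
$f:\mathbb N\to\mathbb N$ such that all $n$-lists with at most three distinct elements satisfy
$E^\sigma_{\max}(X)\le f(K^\tau_{\max}(X))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{theo.maxo} shows that (a) implies (b). Clearly (b) implies (d).
It also implies (c), since for bounded $m$ the error term in \eqref{eq.law} is at most
$(\lambda-1)k+O(1)$. For each of the two remaining implications we construct the algorithm
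of Lemma~\ref{lem.prune}. Given $C$ and prefixes $u_v$ labeled by $R$ different strings $v$,
let $G$ be the circuit
\[
G(a)=\begin{cases}v&\text{if $C(a)=1$ and $u_v$ is a prefix of $a$},\\
\bot&\text{if there is no such $v$}.\end{cases}
\]
If $u_v$ is the only extendable prefix, then $G$ hides $v$. So it suffices to find a label
that $G$ does not hide. We take $|G|\ge|C|$ and $n=c|G|$.

{\em (c) implies (a).} Take $\sigma$ and $\delta$ for $\tau=\tau_0$. Put $s=|C|$ and
$k=\lceil\log s\rceil$, and use all $R=2^{(r-1)k}$ strings of length $(r-1)k$ as labels.
Then $R$ and $n$ are polynomial in $s$, so $\delta(n)=o(k)$. Put
$L=\lfloor\alpha k\rfloor-3$. Since $\lambda<\alpha$, for large $s$ we have
\[
\lambda(k+c_0)+\delta(n)\le L .
\]
Compute the set $W$ of Lemma~\ref{lem.exclude} with $T=\sigma(n)$. This takes polynomial
time, and $W$ contains at most half of the labels. Select a label $v\notin W$.
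If $G$ hid $v$, then by \eqref{eq.each} and (c) every $X_{d,e}$ would have a common
program of length at most $L$ running in time $T$. This would give $v\in W$.

{\em (d) implies (a).} Here the labels are triples $u<v<w$ of numbers in $\{1,\ldots,q\}$,
for a constant $q$ chosen below. If $G$ hides $(u,v,w)$, define an $n$-list $Y$ by
\[
y_{(i,a)}=\begin{cases}
\langle G,u,v\rangle&\text{if $i=1$ and $G(a)\ne\bot$},\\
\langle G,v,w\rangle&\text{if $i=2$ and $G(a)\ne\bot$},\\
\langle G,v\rangle&\text{otherwise}.
\end{cases}
\]
To generate $Y$ from one of its three elements, a program need only say where $v$ stands
in that element, since $G(a)$ supplies $u$ and $w$ whenever they are needed.
So $K^{\tau_1}_{\max}(Y)\le c_1$ for a polynomial $\tau_1$ and a constant $c_1$ that are
independent of $q$ and $G$. Take $\sigma$ and $f$ for $\tau=\tau_1$, and put
$L=\max_{k\le c_1}f(k)$.

For an arbitrary $G$ and $u<v$, let $\chi(u,v)$ be the set of programs $p$ with $|p|\le L$
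such that $U(\langle G,u,v\rangle,p,0^n)=\langle G,u\rangle$ within $\sigma(n)$ steps.
This colors the pairs with at most $2^{2^{L+1}}$ colors. By Ramsey's theorem we can fix
$q$, depending only on $L$, such that there are always $u<v<w$ with $\chi(u,v)=\chi(v,w)$.
We find such a triple in polynomial time and select it. If $G$ hid it, then $Y$ would have a
common program $p$ of length at most $L$ running in time $\sigma(n)$. At index $0^n$ this
program maps both $\langle G,u,v\rangle$ and $\langle G,v,w\rangle$ to $\langle G,v\rangle$.
Hence $p\in\chi(v,w)$ and $p\notin\chi(u,v)$, a contradiction.
\end{proof}

\section{Logarithmic Precision}\label{sect.log}

Time-bounded laws are commonly stated with an $O(\log n)$ error term, and often with random
bits. The proof of Theorem~\ref{theo.main} does not tolerate such a term, because it writes
$2^{(r-1)k}$ prefixes into every element. We now hide a short fingerprint of a satisfying
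assignment instead, following the use of polynomials in \cite{Si99}.

\begin{lemma}\label{lem.unique}
There is a constant $c_2$ with the following property. Given $s,k,L,T$, put
$n=(s+k)^{c_2}$ and $\nu=2(\lceil\log s\rceil+rk+2)$, and assume
\begin{equation}\label{eq.small}
\nu\,2^{L+2-\alpha k}\le\frac1{2s}.
\end{equation}
Suppose that $\pE^T_{\max}(X)\le L$ for every $n$-list $X$ with $m$ distinct elements and
$K^{\tau_0}_{\max}(X)\le k+c_0$. Then, given a circuit $C$ of size $s$ with exactly one
satisfying assignment, a probabilistic algorithm finds that assignment with probability
at least $3/4$, in time polynomial in $s$, $T$, and $2^k$. If the hypothesis holds for
$E^T_{\max}$, then the algorithm can be made deterministic.
\end{lemma}

\begin{proof}
Identify $\{0,1\}^{(r-1)k}$ with the field $F$ of $R=2^{(r-1)k}$ elements, which can be
constructed in time polynomial in $R$. For a bit string $u=u_1\cdots u_h$ put
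$f_u(y)=\sum_iu_iy^{i-1}$. Let $a^*$ be the satisfying assignment. For every
$1\le h\le|a^*|$ and $y\in F$ define
\[
G_{h,y}(a)=\begin{cases}f_{a_1\cdots a_h}(y)&\text{if $C(a)=1$},\\
\bot&\text{otherwise}.\end{cases}
\]
This circuit hides $f_{a^*_1\cdots a^*_h}(y)$. Its size is polynomial in $s+k$, and we choose
$c_2$ so that $n\ge c|G_{h,y}|$.

Apply Lemma~\ref{lem.exclude} to $G_{h,y}$ with a random $\rho\in\{0,1\}^T$.
By \eqref{eq.each} and the hypothesis, the expected fraction of pairs $(d,e)$ that have a
common program of length at most $L$ is at least $2/3$. So this fraction is at least $1/2$
with probability at least $1/3$, and then the computed set contains the hidden value.
Let $W_{h,y}$ be the union of the sets from $\nu$ independent trials. It misses the hidden
value with probability at most $(2/3)^\nu\le1/(4sR)$. Hence, with probability at least $3/4$,
all the sets $W_{h,y}$ contain their hidden values. By \eqref{eq.small} we always have
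$|W_{h,y}|\le R/(2s)$.

Call a string $u$ of length $h$ {\em consistent} if $f_u(y)\in W_{h,y}$ for all $y\in F$.
Suppose that there are $Z$ such strings. Count the triples $(u,u',y)$ with $u,u'$ consistent
and $f_u(y)=f_{u'}(y)$. By the Cauchy--Schwarz inequality every $y$ contributes at least
$2sZ^2/R$ of them. Two different polynomials of degree less than $s$ agree at fewer than $s$
points. Therefore
\[
2sZ^2\le ZR+sZ^2,
\]
and so $Z\le R$.

Starting from the empty string, repeatedly extend all current strings by one bit and keep
the consistent ones. At most $R$ strings survive each round. If all $W_{h,y}$ contain their
hidden values, then every prefix of $a^*$ survives, and we find $a^*$ by evaluating $C$ on the
final strings. Since \eqref{eq.small} implies $L\le2k$, the running time is as stated.
Under the hypothesis for $E^T_{\max}$, one trial without $\rho$ suffices.
\end{proof}

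\begin{theorem}\label{theo.log}
Let $m\ge3$ and $1<\lambda<2-1/(m-1)$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\NP=\RP$.
\item[(b)] For every polynomial $\tau$ there is a polynomial $\sigma$ such that
\eqref{eq.law} holds for all $n$-lists with $\pE^\sigma_{\max}$ in place of $E^\sigma_{\max}$.
\item[(c)] For every polynomial $\tau$ there is a polynomial $\sigma$ such that all $n$-lists
with $n\ge2$ and at most $m$ distinct elements satisfy
\[
\pE^\sigma_{\max}(X)\le\lambda K^\tau_{\max}(X)+O(\log n).
\]
\end{enumerate}
If (c) holds for $E^\sigma_{\max}$, then moreover unique satisfying assignments can be found
in deterministic polynomial time.
\end{theorem}

\begin{proof}
Theorem~\ref{theo.maxo} shows that (a) implies (b), and (b) implies (c) as before.
Assume (c), and take $\sigma$ for $\tau=\tau_0$. Put $\varepsilon=\alpha-\lambda>0$.
In Lemma~\ref{lem.unique} choose
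\[
k=\lceil A\log s\rceil,\qquad L=\lfloor(\alpha-\varepsilon/2)k\rfloor,\qquad T=\sigma(n),
\]
where $A$ is a constant. For large $s$ we have $k\le s$, and so $\log n\le c_2\log(2s)$.
If $A$ is large enough, then for all large $s$ both \eqref{eq.small} and
$\lambda(k+c_0)+O(\log n)\le L$ hold. The lemma now finds unique satisfying assignments in
probabilistic polynomial time, and deterministically if (c) holds for $E^\sigma_{\max}$.
By the Valiant--Vazirani theorem, $\NP=\RP$.
\end{proof}

So far $k$ has been at most logarithmic in $n$. A stronger hardness assumption gives the same
gap for long programs and much slower decoders.

\begin{corollary}\label{cor.large}
Assume that, for some $\gamma>0$, satisfiability of circuits of size $s$ cannot be decided
with bounded error in probabilistic time $O(2^{s^\gamma})$. Let $m\ge3$, $0<\varepsilon<1$, and
let $B$ be a positive integer. Then there is a $\beta>0$ such that, for infinitely many $n$, there
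are a $k\ge n^\beta$ and an $n$-list $X$ with $m$ distinct elements such that
\[
K^{\tau_0}_{\max}(X)\le k+c_0
\qquad\text{and}\qquad
\pE^{T}_{\max}(X)>\Big(2-\frac1{m-1}-\varepsilon\Big)k\quad\text{for }T=2^{Bk}.
\]
\end{corollary}

\begin{proof}
For a small rational $0<\eta<1$, take $k=\lceil s^\eta\rceil$,
$L=\lfloor(\alpha-\varepsilon)k\rfloor$, and $T=2^{Bk}$ in Lemma~\ref{lem.unique}.
For large $s$, \eqref{eq.small} holds and $k\ge n^\beta$ with $\beta=\eta/(2c_2)$.
If the hypothesis of the lemma held for all large $s$, then unique satisfying assignments could
be found in time $2^{O(s^\eta)}$. By the Valiant--Vazirani theorem, satisfiability could then be
decided in time $2^{O(s^{c_3\eta})}$ for an absolute constant $c_3$. This contradicts the
assumption when $\eta<\gamma/c_3$. So the hypothesis fails for infinitely many $s$, which gives
the required lists.
\end{proof}

\section{The Factor Two}\label{sect.two}

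The factor $2-1/(m-1)$ tends to $2$ as $m$ grows. It cannot be raised above $2$ against decoders
that have public random bits and time to try all programs of length $k$. This covers polynomial
time when $k=O(\log n)$, and the setting of Corollary~\ref{cor.large} when $B$ is large.

\begin{theorem}\label{theo.two}
Let $\tau$ be a polynomial. Without any complexity assumption, every $n$-list $X$, with
$k=K^\tau_{\max}(X)$ and $m=m(X)$, satisfies
\[
\pE^T_{\max}(X)\le2k+\log m+O(\log(k+\log m+2))
\]
for a time bound $T$ that is polynomial in $2^k$ and $n$.
\end{theorem}

\begin{proof}
Let $y$ be the element at index $0^n$, and let $p_y$ be a program of length at most $k$ that
generates $X$ from $y$ in time $\tau(n)$. For $x\in X$, let $S_x$ be the set of strings of length
$n$ of the form $U(x,p,0^n)$, with $|p|\le k$ and running time at most $\tau(n)$.
Then $y\in S_x$ and $|S_x|<2^{k+1}$. Put $\mu=\lceil\log m\rceil$, and read from $\rho$ a random
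linear map $h:\{0,1\}^n\to\{0,1\}^{k+\mu+3}$. With probability at least $3/4$, no string in
$\bigcup_{x\in X}S_x$ other than $y$ has the image $h(y)$.

The common program consists of a fixed decoder, self-delimiting codes of $k$ and $\mu$,
the string $h(y)$, and $p_y$. Given $x$ and $j$, it computes $S_x$, identifies $y$ by its image,
and outputs $U(y,p_y,j)$.
\end{proof}

\section{Appendix: Computational Complexity}\label{sect.app}

The polynomial hierarchy $\PH$ consists of the predicates obtained from polynomial-time ones by a
fixed number of quantifiers over strings of polynomial length. It is closed under polynomial-time
oracle computations. The least string of a given polynomial length that satisfies a predicate in
$\PH$ can be found bit by bit in polynomial time with an oracle in $\PH$.
If $\PP=\NP$, then $\PH=\PP$. If $\NP=\RP$, then every predicate in $\PH$ is decidable in
probabilistic polynomial time with bounded error \cite{Za88}.

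The Valiant--Vazirani theorem \cite{VV86} provides a probabilistic polynomial-time map from a
circuit $C$ of size $s$ to a circuit $C'$ with the same inputs. Every satisfying assignment of $C'$
satisfies $C$, and if $C$ is satisfiable, then with probability $\Omega(1/s)$ the circuit $C'$ has
exactly one satisfying assignment.

Exact counting is not known to be possible in $\PH$, so we use Sipser's substitute \cite{Si83}.
A set $S\subseteq\{0,1\}^n$ is {\em $\mu$-thin} if there are $\mu+1$ linear maps
$\{0,1\}^n\to\{0,1\}^{\mu+1}$ such that every element of $S$, under at least one of the maps,
shares its image with no other element of $S$. If membership in $S$ is in $\PH$, then so is this
property. A $\mu$-thin set has at most $(\mu+1)2^{\mu+1}$ elements. Conversely, every set of at most
$2^\mu$ elements is $\mu$-thin. Indeed, a random map fails for a given element with probability
less than $1/2$, so the probability that $\mu+1$ independent maps all fail for some element is less
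than $2^\mu2^{-\mu-1}<1$.

\end{document}
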